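# Generalization for Multiclass Classification with More Classes than Favored Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing analyses of minimum-norm interpolation in the Gaussian bi-level model reserve one favored feature for each class. We ask how many classes $s$ favored features can carry when the classes have to share them. For independent, uniformly random class directions, the answer is $(27/16)^{(1+o(1))s^2/8}$. Below this number, the interpolator generalizes in the same parameter region as for orthogonal classes. Above it, the misclassification probability tends to one, even for least squares with infinite data. The cause is a random imbalance among the class frequencies, which can be vanishingly small and still mask almost every class. Under sufficient overparameterization, the multiclass SVM has the same threshold. Normalizing the scores by the class counts removes it.

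## 1 Introduction

Classifiers with large label sets often have more classes than informative directions in their representation. The theory of overparameterized multiclass classification has concentrated on the opposite case. In the bi-level model of Subramanian, Arya and Sahai (2022), $s$ of the features are favored by a larger weight, and the $k$ classes are defined by orthogonal favored directions. This forces $k\le s$.

That work identifies two ways for minimum-norm interpolation (MNI) to fail. *Contamination* from spurious features can overwhelm the signal. Alternatively, the signals of different classes can survive training by different amounts, which is called *survival variation*. For orthogonal classes, symmetry makes the expected survivals equal, and contamination alone determines the phase diagram.

What happens when the classes must share the favored features? One might expect a limit at $k\approx s$, or at $k=e^{\Theta(s)}$, where random directions stop being nearly orthogonal. We show that the limit is at $k=e^{\Theta(s^2)}$, that survival variation sets it, and that its constant can be computed.

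## 2 Our contributions

We take the class directions to be independent and uniform on the unit sphere of the favored subspace. Theorem 1 gives achievability and strong converses for MNI. The constraint $k\le s$ is replaced by a sharp threshold at

$$s_*=\sqrt{\frac{8\ln k}{\ln(27/16)}}\approx 3.91\sqrt{\ln k},$$

which we locate up to an additive $O(\ln\ln k)$. Thus order $\sqrt{\ln k}$ favored features suffice where earlier results assume at least $k$.

Theorem 2 shows that the threshold is not information-theoretic: after normalizing by the class counts, any $s\to\infty$ suffices. Corollary 3 transfers the threshold to the hard-margin multiclass SVM.

## 3 Related work

### 3.1 Overparameterized multiclass classification

Muthukumar et al. (2021) used survival and contamination to analyze binary classification in the bi-level model. Wang, Muthukumar and Thrampoulidis (2021) treated a fixed number of classes and gave a sign condition under which the SVM equals MNI. Subramanian et al. (2022) let $k$ grow and introduced the comparison between feature margin and survival variation on which we build. Wu and Sahai (2023) proved the exact region for orthogonal classes, which is $t<\tau$ in the notation below. Thrampoulidis, Oymak and Soltanolkotabi (2020) and Cornacchia et al. (2022) allow general or random class directions, but keep $k$ fixed.

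### 3.2 Masking and random Voronoi cells

Least squares on one-hot labels is known to *mask* classes, meaning that it never predicts them (Hastie, Tibshirani and Friedman, 2009, §4.2). In long-tailed recognition, classifier norms grow with class frequency, and rescaling them helps (Kang et al., 2020). Theorem 2 uses a remedy of this kind.

Our class frequencies are volumes of random Voronoi cells. Alishahi and Sharifitabar (2008) showed that the variance of the volume of a Poisson–Voronoi cell in $\mathbb R^\nu$ decays exponentially. The rate $(4/(3\sqrt3))^\nu=(16/27)^{\nu/2}$ is theirs, and it is the source of our constant. Devroye et al. (2017) study cells generated by i.i.d. points. We need upper tails and anti-concentration on a sphere whose dimension grows with $k$, and we prove these directly.

## 4 Problem setup

There are $n$ training points $x_i=(z_i,g_i)\sim\mathcal N(0,I_d)$, drawn independently. The first $s$ coordinates $z_i$ are the favored features.

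**Assumption 1 (Random class directions).** The vectors $\mu_1,\dots,\mu_k$ are i.i.d. uniform on $\mathbb S^{s-1}$ and independent of the points. The label of $(z,g)$ is $\arg\max_j\langle\mu_j,z\rangle$.

**Definition 1 (Bi-level ensemble).** Fix $p>1$, $0\le r<1$, $0<q<p-r$, $0<t<1$ and a positive integer $c_k$. Let

$$d=\lfloor n^p\rfloor,\qquad a=n^{-q},\qquad k=c_k\lfloor n^t\rfloor,\qquad 2\le s=n^{r+o(1)}.$$

The learner sees $x^w=(\sqrt{\lambda_F}\,z,\sqrt{\lambda_U}\,g)$, where $\lambda_F=ad/s$ and $\lambda_U=(1-a)d/(d-s)$.

Unlike the original definition, this one does not require $t<r$, and it lets $s$ grow slowly when $r=0$.

Let $Y_j\in\{0,1\}^n$ indicate the training points of class $j$, and let $n_j$ be their number. MNI takes the minimum-norm vector $\hat f_j$ that interpolates $Y_j-\mathbf 1/k$ on the weighted features. It predicts the class with the largest score $S_j=\langle\hat f_j,x^w_{test}\rangle$. The misclassification probability $P(\mathcal E_{err})$ is taken over the directions, the training data and an independent test point.

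## 5 Main result

Define

$$\tau=\min\big(1-r,\ p+1-2\max(1,q+r)\big),\qquad s_*=\sqrt{\frac{8\ln k}{\ln(27/16)}}.$$

**Theorem 1 (Classification region with shared favored features).** There is an absolute constant $C_0$ such that, under Assumption 1 and Definition 1, as $n\to\infty$:

- **(a)** If $t<\tau$ and $s\ge s_*+C_0\ln\ln k$, then $P(\mathcal E_{err})\to0$.
- **(b)** If $t<\tau$ and $s\le s_*-C_0\ln\ln k$, then $P(\mathcal E_{err})\to1$.
- **(c)** If $t>\tau$, then $P(\mathcal E_{err})\to1$.

**Theorem 2 (Count normalization).** If $t<\tau$ and $s\to\infty$, then the misclassification probability of the rule

$$\arg\max_j\ \frac{S_j}{\max(n_j,\ n/(2k))}$$

tends to zero.

**Corollary 3 (SVM).** If $q+r>(3+t)/2$, then parts (a) and (b) of Theorem 1 also hold for the hard-margin multiclass SVM.

For example, $(p,q,r,t)=(4,2,0,1/2)$ satisfies both this condition and $t<\tau$.

Whenever $s\to\infty$, a typical class has frequency $(1+o(1))/k$. The failure in (b) therefore includes asymptotically balanced data, and Theorem 2 shows that the remaining imbalance is its cause.

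### 5.1 Proof sketch

Let $\sigma$ be the uniform probability measure on $\mathbb S^{s-1}$, let $\nu=s-1$, and let $V_j$ be the Voronoi cell of $\mu_j$. Set

$$P_j=k\,\sigma(V_j),\qquad v_j=k\int_{V_j}w\,d\sigma(w).$$

Let $u=z_{test}/|z_{test}|$, and let $\alpha$ be its class. With infinite data, the least-squares scores are proportional to $\langle v_j,u\rangle$. For $t<\tau$, MNI reproduces them up to a polynomially small error.

When $s$ is of order $\sqrt{\ln k}$, a cell has radius about $k^{-1/\nu}$. For a class $j$ near $u$, heuristically,

$$\langle v_j-v_\alpha,u\rangle\approx\underbrace{P_j-P_\alpha}_{\text{survival variation}}-\underbrace{\langle\mu_\alpha-\mu_j,u\rangle}_{\text{feature margin}}.$$

The margin is about $k^{-2/\nu}$. To estimate the variation, measure distance in cell radii. About $\rho^\nu$ directions lie within distance $\rho$ of $\mu_j$. One at distance $\rho$ cuts off a fraction of about $(1-\rho^2/4)^{\nu/2}$ of the cell. The variance of $P_j$ is therefore about

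$$\max_\rho\big[\rho(1-\rho^2/4)\big]^\nu=(16/27)^{\nu/2},$$

with the maximum at $\rho=2/\sqrt3$. The ratio of variation to margin is

$$k^{2/\nu}(16/27)^{\nu/4}=(27/16)^{(s_*^2-\nu^2)/(4\nu)}.\tag{1}$$

The exponent has the sign of $s_*-\nu$ and magnitude at least $|s_*-\nu|/4$.

A variance estimate alone proves neither direction. For (a), we also show that an atypical class can capture only polylogarithmically more than its share of test points. For (b), we show that nearby cells rarely have nearly equal volumes, although any two nearby unmasked classes must.

## 6 Conclusion

With random class directions, MNI can learn $(27/16)^{(1+o(1))s^2/8}$ classes from $s$ favored features, and no more. We have not determined the error inside the $O(\ln\ln k)$ window or on the boundary $t=\tau$. The threshold for the SVM outside the regime of Corollary 3 is also open.

## References

- K. Alishahi and M. Sharifitabar. Volume degeneracy of the typical cell and the chord length distribution for Poisson–Voronoi tessellations in high dimensions. *Adv. Appl. Probab.* 40, 2008.
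- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* 47, 2019.
- E. Cornacchia, F. Mignacco, R. Veiga, C. Gerbelot, B. Loureiro and L. Zdeborová. Learning curves for the multi-class teacher-student perceptron. arXiv:2203.12094, 2022.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.
- L. Devroye, L. Györfi, G. Lugosi and H. Walk. On the measure of Voronoi cells. *J. Appl. Probab.* 54, 2017.
- T. Hastie, R. Tibshirani and J. Friedman. *The Elements of Statistical Learning*. Springer, 2009.
- B. Kang et al. Decoupling representation and classifier for long-tailed recognition. *ICLR*, 2020.
- A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4, 2003.
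- V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu and A. Sahai. Classification vs regression in overparameterized regimes: Does the loss function matter? *JMLR* 22, 2021.
- V. Subramanian, R. Arya and A. Sahai. Generalization for multiclass classification with overparameterized linear models. arXiv:2206.01399, 2022.
- C. Thrampoulidis, S. Oymak and M. Soltanolkotabi. Theoretical insights into multiclass classification: A high-dimensional asymptotic view. arXiv:2011.07729, 2020.
- K. Wang, V. Muthukumar and C. Thrampoulidis. Benign overfitting in multiclass classification: All roads lead to interpolation. arXiv:2106.10865, 2021.
- D. X. Wu and A. Sahai. Precise asymptotic generalization for multiclass classification with overparameterized linear models. arXiv:2306.13255, 2023.

---

# Appendix

Appendix A fixes notation. Appendix B derives the two theorems from four lemmas. Appendices C and D collect the tools, Appendix E proves the four lemmas, and Appendix F proves Corollary 3.

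## A Notation

"W.h.p." means with probability tending to one, and $n$ is always large. The positive constants $c,C$ may change from line to line. They may depend on the model parameters and on the constant in a hypothesis $s=O(\sqrt{\ln k})$. Note that $s\le n\le k^C$.

| Symbol | Definition |
|---|---|
| $b_j$ | $v_j/\max(P_j,1/2)$ |
| $\kappa$ | $\mathbb E\max_j\langle\mu_j,u\rangle$ |
| $\beta$ | $\min(1,\sqrt{(\ln k)/s})$ |
| $X$ | one coordinate of a uniform point of $\mathbb S^{s-1}$ |
| $f$ | density of $X$, equal to $\omega_s(1-x^2)^{(s-3)/2}$ with $\omega_s\asymp\sqrt s$ |
| $\Omega(\phi)$ | measure of a cap of angular radius $\phi$ |
| $T$ | a parameter in $[2,\ln^2k]$ |
| $\theta$ | the angle with $\Omega(\theta)=T/k$ |
| $D(w)$ | cap of radius $\theta$ about $w$ |
| $\Delta$ | $\sin^2\theta/(s\beta)$ |
| $\bar P_j,\ \bar v_j$ | $P_j,\ v_j$ with $V_j$ replaced by $V_j\cap D(\mu_j)$ |
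| $h(\xi)$ | $\sigma\{w\in D(\mu_1):\langle w,\xi\rangle>\langle w,\mu_1\rangle\}$ |
| $\mathcal I$ | $k^3\,\mathbb E\,h(\xi)^2$ for $\xi\sim\sigma$ |

Lemmas 5–9 hold for any such $T$. Elsewhere $T=\ln^2k$ unless we say otherwise. By symmetry, $\mathbb EP_1=1$ and $\mathbb E[v_1\mid\mu_1]=\kappa\mu_1$.

## B Proof of Theorems 1 and 2

**Lemma 1 (Small contamination).** If $t<\tau$, there is $\epsilon>0$ such that w.h.p., after multiplying all scores by a common positive number, uniformly in $j$,

$$S_j=\langle v_j,u\rangle+O(\beta^2k^{-2\epsilon}),\qquad\frac{S_j}{\max(kn_j/n,1/2)}=\langle b_j,u\rangle+O(\beta^2k^{-2\epsilon}).$$

**Lemma 2 (The true class wins).** Fix $\epsilon>0$. If $s\ge s_*+C_0\ln\ln k$, then w.h.p.

$$\langle v_\alpha,u\rangle\ge\max_{j\ne\alpha}\langle v_j,u\rangle+\beta^2k^{-\epsilon}.$$

The same conclusion holds for the vectors $b_j$ whenever $s\to\infty$.

**Lemma 3 (Masking).** Fix $\epsilon>0$. If $s\le s_*-C_0\ln\ln k$, then w.h.p. $\langle v_\alpha,u\rangle<\max_j\langle v_j,u\rangle-k^{-\epsilon}$.

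**Lemma 4 (Large contamination).** If $t>\tau$, then w.h.p. $S_\alpha<\max_jS_j$.

Take $\epsilon$ from Lemma 1. The errors in that lemma are of smaller order than the gaps in Lemmas 2 and 3. This proves Theorem 1(a), Theorem 1(b) and Theorem 2. Lemma 4 gives Theorem 1(c). ∎

Lemmas 2 and 3 do not involve the training data, so they also establish the threshold for least squares with infinite data.

## C Useful results from elsewhere

Besides Bernstein's inequality and the sub-Gaussian tails of uniform points on a sphere, we use the following facts. The first two are in Boucheron et al. (2013), and the third is in Davidson and Szarek (2001).

1. **Efron–Stein.** If $W$ is a function of independent variables and $W_i$ does not depend on the $i$th, then $\operatorname{Var}W\le\sum_i\mathbb E|W-W_i|^2$. For vectors, $\operatorname{Var}$ is summed over coordinates.
2. **Gaussian maxima.** If $m$ centered jointly Gaussian variables are at pairwise $L^2$ distance at least $\delta$, their maximum has mean at least $c\delta\sqrt{\ln m}$. Its variance is at most the largest individual variance.
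3. **Gaussian matrices.** For $m\le N$, all singular values of an $N\times m$ standard Gaussian matrix are within $\sqrt m+y$ of $\sqrt N$ with probability at least $1-2e^{-y^2/2}$.
4. **Binomial atoms.** A binomial variable with variance $v$ takes each value with probability at most $C/\sqrt v$.

## D Utility bounds

### D.1 Cells, caps and margins

**Lemma 5 (Cells).** We have $\mathbb E(P_1-\bar P_1)\le e^{-T}$ and $\mathbb EP_1^2\le2$.

*Proof.* For uniform $w$, the number $y=\Omega(\angle(w,\mu_1))$ is uniform on $[0,1]$. Given $y$, we have $w\in V_1$ with probability $(1-y)^{k-1}$. Integrating over $y>T/k$ gives the first claim. As in Devroye et al. (2017), two independent points both lie in $V_1$ with probability at most $\mathbb E(1-\max(y,y'))^{k-1}=2/(k(k+1))$. ∎

Note that $|v_j-\bar v_j|\le P_j-\bar P_j$. For $T=\ln^2k$, Markov's inequality gives w.h.p.

$$\max_j(P_j-\bar P_j)\le e^{-T/2},\qquad\max_jP_j\le T+1.\tag{2}$$

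For any property of classes defined symmetrically from the directions, Cauchy–Schwarz gives

$$P(\alpha\text{ has it})=\mathbb E[P_1;\text{ class 1 has it}]\le\sqrt{2P(\text{class 1 has it})}.\tag{3}$$

**Lemma 6 (Caps).** For $0<\phi'\le\phi\le\pi/2$,

$$\frac{\omega_s}{\nu}\sin^\nu\phi\le\Omega(\phi)\le\sin^\nu\phi,\qquad\frac{\Omega(\phi')}{\Omega(\phi)}\le\Big(\frac{\sin\phi'}{\sin\phi}\Big)^\nu.$$

If $s\phi^2\to0$, the ratio equals $(1+o(1))(\phi'/\phi)^\nu$. Moreover,

$$k^{-1/\nu}\le\sin\theta\le CTk^{-1/\nu},\qquad\beta/2\le\cos\theta\le2\beta.$$

For some constant $C_1$ and every measurable set $E$,

$$P(|X|>C_1\beta)\le\beta k^{-4},\qquad\Big|\int_Ew\,d\sigma\Big|\le C_1\beta\big(\sigma(E)+k^{-4}\big).\tag{4}$$

*Proof.* We have

$$\Omega(\phi)=\omega_s\sin^\nu\phi\int_0^1\frac{y^{\nu-1}\,dy}{\sqrt{1-y^2\sin^2\phi}}.$$

Thus $\Omega(\phi)/\sin^\nu\phi$ increases from $\omega_s/\nu$ to $1/2$, and the claims on $\Omega$ and $\sin\theta$ follow.

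We also get $P(X>x)\le e^{-\nu x^2/2}$ for $x\ge0$. Since $|X|\le1$ and $\beta\ge k^{-C}$, this yields $\cos\theta\le2\beta$ and the first part of (4). For the second part, split $\int_E\langle e,w\rangle\,d\sigma$ at the level $C_1\beta$, for each unit vector $e$.

For the lower bound on $x=\cos\theta$, we may assume $x\le1/\sqrt2$. A standard Gaussian vector points into the cap of radius $\theta$ about the first axis if its first coordinate exceeds $2x\sqrt\nu$ and the others have squared norm at most $2\nu$. Hence $T/k\ge\frac12P(\mathcal N(0,1)\ge2x\sqrt\nu)$, which forces $2x\sqrt\nu\ge\sqrt{\ln k}$. ∎

In particular, $s=O(\sqrt{\ln k})$ implies $\beta=1$ and $\theta\le e^{-c\sqrt{\ln k}}$.

**Lemma 7 (Margin and capture).** Suppose $s\ge3$ and $T\to\infty$.

1. W.h.p., $\langle\mu_\alpha,u\rangle\ge\Delta/T^3+\max\big(\cos\theta,\ \max_{j\ne\alpha}\langle\mu_j,u\rangle\big)$.
2. $\kappa\ge\cos\theta$.
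3. For every realization and every $j$, $\sigma\{w:\langle b_j,w\rangle\ge\cos^2\theta\}\le2eT^2/k$.

*Proof.* Put $x_0=\cos\theta$. The density $f$ is log-concave, and nonincreasing on $[0,1]$. For $x\in[x_0,x_0+\Delta/4]$, the bounds $x_0\le2\beta$ and $s\beta^2\ge1$ give $x^2-x_0^2\le2\sin^2\theta/s$. Hence $f(x)\ge f(x_0)/e$ on this interval, and

$$f(x_0)\le CT/(k\Delta).\tag{5}$$

*Part 1.* W.h.p. at least two directions lie in $D(u)$. By (5), the probability that two directions in $D(u)$ have inner products with $u$ within $\Delta/T^3$ of each other is at most $k^2(T/k)f(x_0)\Delta/T^3\le C/T$.

*Part 2.* Let $Q(y)$ be the upper $y$-quantile of $X$. Its positive part is convex in $y$. The minimum of $k$ uniform variables has mean $1/(k+1)$, so Jensen's inequality gives $\kappa\ge Q(1/(k+1))-2^{-k}$. By (5), $Q(1/(k+1))\ge x_0+c\Delta$, and $\Delta\ge k^{-C}$.

*Part 3.* Let $x_1=Q(1/(2k))$ and $\bar\kappa=\mathbb E[X\mid X\ge x_1]$. For every unit vector $e$,

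$$\langle v_j,e\rangle\le x_1P_j+k\,\mathbb E(X-x_1)_+=x_1P_j+\tfrac12(\bar\kappa-x_1)\le\bar\kappa\max(P_j,1/2).$$

So $|b_j|\le\bar\kappa$. The function $H(x)=-\ln P(X\ge x)$ is nondecreasing and convex, and $H(X)$ is a standard exponential variable. Jensen's inequality gives $H(\bar\kappa)\le\ln(2k)+1$. Therefore

$$H(x_0^2/\bar\kappa)\ge H(2x_0-\bar\kappa)\ge2H(x_0)-H(\bar\kappa)\ge\ln\frac{k}{2eT^2}.\qquad∎$$

### D.2 Upper bounds on survival variation

**Lemma 8 (Influence of one direction).** We have $\mathcal I\le2T^3e^{-c\min(s,\ln k)}$ with an absolute constant $c$. If $s=O(\sqrt{\ln k})$, then $\mathcal I\le CsT^3(16/27)^{\nu/2}$.

*Proof.* We have $h(\xi)\le\sigma(D(\mu_1)\cap D(\xi))$, so $\mathbb Eh\le(T/k)^2$. Let $2\gamma=\angle(\mu_1,\xi)$ and $x=\sin\gamma/\sin\theta$. The intersection is null if $\gamma\ge\theta$. Otherwise it lies in the cap about the midpoint whose radius $\theta'$ satisfies $\cos\theta'=\cos\theta/\cos\gamma$. Lemma 6 gives

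$$h(\xi)\le\frac Tk\Big(\frac{1-x^2}{\cos^2\gamma}\Big)^{\nu/2}\le\frac Tk\,(1-x^2\cos^2\theta)^{\nu/2}.\tag{6}$$

If $\gamma\ge\theta/4$, then $x\ge1/4$. Also $P(\gamma<\theta/4)=\Omega(\theta/2)\le2^{-\nu/2}T/k$. Hence

$$\mathcal I\le T^3\big(e^{-\nu\cos^2\theta/32}+2^{-\nu/2}\big).$$

Since $\cos\theta\ge\beta/2$, this is the first claim.

If $s=O(\sqrt{\ln k})$, then $\cos^{2\nu}\gamma=1-o(1)$ for $\gamma\le\theta$. On $[0,1]$, the density of $x$ is

$$2^\nu\omega_s\sin^\nu\theta\;x^{\nu-1}\cos^{\nu-2}\gamma\le C\,2^\nu\nu\,(T/k)\,x^{\nu-1}.$$

The first bound in (6) now gives $\mathcal I\le C\nu T^3\int_0^1[2x(1-x^2)]^{\nu-1}dx$. The maximum of $2x(1-x^2)$ on $[0,1]$ is $\sqrt{16/27}$. ∎

**Lemma 9 (Concentration).** Condition on $\mu_1$. For any vector-valued function $\Phi$ with $|\Phi|\le M$ on $D(\mu_1)$,

$$\operatorname{Var}\Big(k\int_{V_1\cap D(\mu_1)}\Phi\,d\sigma\Big)\le M^2\mathcal I.$$

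Moreover, $\operatorname{Var}\bar v_1\le C\beta^2(\mathcal I+k^{-2})$ and $P(\bar P_1\ge1+\sqrt{T\mathcal I})\le e^{-T/2}$.

*Proof.* Deleting $\mu_i$ enlarges $V_1\cap D(\mu_1)$ by a set of measure at most $h(\mu_i)$. Efron–Stein gives the first bound. Together with (4), it gives the second.

For the tail bound we use the argument of Maurer (2003). Reveal $\mu_2,\dots,\mu_k$ in order, and let $\mathbb E_i$ denote expectation given $\mu_1,\dots,\mu_i$. Let $R_i$ be the $\mathbb E_i$-expectation of the increase in $\bar P_1$ caused by deleting $\mu_i$. Then $0\le R_i\le kh(\mu_i)$, and the $i$th martingale difference of $\bar P_1$ is $\mathbb E_{i-1}R_i-R_i$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\mathbb E_{i-1}e^{y(\mathbb E_{i-1}R_i-R_i)}\le e^{y^2\mathcal I/(2k)}\qquad(y\ge0).$$

Multiply these bounds and apply Chernoff's method, using $\mathbb E\bar P_1\le1$. ∎

### D.3 A lower bound on survival variation

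The next proof perturbs the number of nearby directions by less than its standard deviation, in the spirit of Chatterjee (2019).

**Lemma 10 (Anti-concentration).** Let $s=O(\sqrt{\ln k})$ and $\eta=o\big(s^{-2}(16/27)^{\nu/4}\big)$. Uniformly over $\mu_1,\mu_2$ at angle greater than $4\theta$,

$$P\big(|\bar P_1-\bar P_2|\le\eta\mid\mu_1,\mu_2\big)\to0.$$

*Proof.* The value $\bar P_i$ depends only on the directions in the cap $\mathcal U_i$ of radius $2\theta$ about $\mu_i$. The caps $\mathcal U_1$ and $\mathcal U_2$ are disjoint.

Suppose $w$ and $\xi$ are at angles $\phi<\pi/2$ and $\delta$ from $\mu_1$, and their tangent directions at $\mu_1$ make an angle $\gamma$. By the spherical law of cosines,

$$w\text{ is closer to }\xi\text{ than to }\mu_1\iff\cos\gamma>\frac{\tan(\delta/2)}{\tan\phi}.\tag{7}$$

Passing to subsequences, we may assume that $s\to\infty$ or that $s$ is constant.

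**Case 1: $s\to\infty$.** Define $\phi_0$ and $\phi_1$ by $\Omega(\phi_0)=1/(4k)$ and $\Omega(\phi_1)=s/k$. About $\mu_1$, let $\mathcal A$ be the annulus with radii $\phi_0,\phi_1$, and let $\mathcal B$ be the cap of radius $2\phi_0/\sqrt3$. Then $\mathcal A\subset D(\mu_1)$ and $\mathcal B\subset\mathcal U_1$. Put

$$m=k\sigma(\mathcal B)\asymp(4/3)^{\nu/2},\qquad L=\lceil\sqrt m/s\rceil.$$

*One new direction.* Let $\xi$ be uniform on $\mathcal B$. For $w\in\mathcal A$, the right side of (7) is at most $1/\sqrt3$, by convexity of the tangent. By Lemma 6 in one dimension lower, $w$ is closer to $\xi$ with probability at least

$$\pi_0=cs^{-1/2}(2/3)^{\nu/2}.$$

By Lemma 8 with $T=s$, the second moment of $k\sigma\{w\in\mathcal A:w\text{ is closer to }\xi\}$ is at most

$$Cs^4(16/27)^{\nu/2}/m\le Cs^5\pi_0^2.$$

*Conditioning.* Condition on the directions in $\mathcal U_2\cup(\mathcal U_1\setminus\mathcal B)$, which fixes $\bar P_2$. Write the directions in $\mathcal B$ other than $\mu_1$ as $\xi_1,\dots,\xi_N$. Here $(\xi_i)$ is an infinite i.i.d. uniform sequence in $\mathcal B$, and $N$ is conditionally binomial and independent of that sequence. W.h.p. the conditional variance of $N$ is at least $m/4$. Let $W(i)$ be the value of $\bar P_1$ when $\xi_1,\dots,\xi_i$ are used. It is nonincreasing in $i$.

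*Adding $L$ directions.* We claim that $W(N)-W(N+L)>2\eta$ w.h.p. Lemmas 5, 8 and 9 with $T=s$ show that $k\sigma(V_1\cap\mathcal A)\ge1/2$ w.h.p. Fixing $\mu_2$ outside $\mathcal U_1$ only enlarges this set.

Add $\xi_{N+1},\dots,\xi_{N+L}$ one at a time. Let $R_l$ be $k$ times the measure that the $l$th removes from $V_1\cap\mathcal A$. If the total removed is at most $2\eta$, then at least $1/4$ remains throughout, so each $R_l$ has conditional mean at least $\pi_0/4$. Now

$$L\pi_0\ge cs^{-3/2}(16/27)^{\nu/4}\gg\eta.$$

The martingale $\sum_l(R_l-\mathbb E_{l-1}R_l)$ would therefore end below $-L\pi_0/8$. By Chebyshev's inequality, this has probability at most $Cs^5/L\to0$. The claim follows.

*Conclusion.* Given also the whole sequence $(\xi_i)$, the set $\{i:|W(i)-\bar P_2|\le\eta\}$ is an interval of integers. At most $L$ of its members satisfy $W(i)-W(i+L)>2\eta$. The desired probability is thus at most $o(1)+CL/\sqrt m\to0$.

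**Case 2: $s$ is constant.** Now $\eta\to0$. Let $\delta<\delta'$ be the two smallest angles from $\mu_1$ to $\mu_3,\dots,\mu_k$. Given $\epsilon>0$, choose $K$ so that $k\Omega(\delta')\in[1/K,K]$ with probability at least $1-\epsilon$. On this event $\delta'\le\theta$.

Condition on everything except $\delta$. Then $\bar P_2$ is fixed, and $\delta/\delta'$ has distribution function $y^\nu+o(1)$ on $[0,1]$. By (7), the set $V_1\cap D(\mu_1)$ grows with $\delta$.

Inside the cap of radius $\delta'/2$ about $\mu_1$, only the nearest direction cuts the cell. This cap has measure at least $2^{-\nu-1}/(Kk)$. After rescaling, it converges to the unit ball of $\mathbb R^\nu$, and the cut converges uniformly to a hyperplane at distance $\delta/\delta'$ from the center. Increasing $\delta$ by $\epsilon\delta'$ therefore increases $\bar P_1$ by at least a constant $c(\epsilon,K,s)>0$.

So the values of $\delta$ with $|\bar P_1-\bar P_2|\le\eta$ lie in an interval of length $\epsilon\delta'$. That interval has probability at most $\nu\epsilon+o(1)$. Let $\epsilon\to0$. ∎

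### D.4 The learned coefficients

A common rescaling of the features does not change the scores. We may therefore take the squared weights to be $\lambda=\lambda_F/\lambda_U$ and $1$. Let $Z$ and $G$ have rows $z_i$ and $g_i$, and put

$$B=GG^\top,\qquad A=\lambda ZZ^\top+B,\qquad\psi=\lambda n/d=n^{1-q-r+o(1)}.$$

After multiplication by $k(1+1/\psi)$, the interpolator of $y\in\mathbb R^n$ has score $\langle F(y),z\rangle+\langle U(y),g\rangle$ at the test point $(z,g)$, where

$$F(y)=k(1+1/\psi)\lambda Z^\top A^{-1}y,\qquad U(y)=k(1+1/\psi)G^\top A^{-1}y.$$

Write $\tilde S_j$ for this score when $y=Y_j$. The rescaled $S_j$ equals $\tilde S_j-k^{-1}\sum_i\tilde S_i$. Define the contamination levels

$$\mathsf{CN}_F=\sqrt{sk/n},\qquad\mathsf{CN}_U=(1+1/\psi)\sqrt{nk/d}.$$

Their maximum is $\mathsf{CN}=n^{(t-\tau)/2+o(1)}$. Let $\chi=\mathbb E|z|\asymp\sqrt s$, and let $y^\perp$ be the component of $y$ orthogonal to the columns of $Z$.

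**Lemma 11.** W.h.p., for all nonzero $y$ of the form $Y_j$ or $Y_i-Y_j$,

$$\Big|F(y)-\frac knZ^\top y\Big|\le n^{-c}\,\frac kn\big(|Z^\top y|+\sqrt s\,|y|\big),\tag{8}$$

$$c\,\frac{|y^\perp|^2}{|y|}\le\frac{|U(y)|}{\mathsf{CN}_U\sqrt{k/n}}\le C|y|,\tag{9}$$

and for all $j$,

$$\Big|\frac{kn_j}n-P_j\Big|\le n^{-c},\qquad\Big|\frac knZ^\top Y_j-\chi v_j\Big|\le n^{o(1)}\mathsf{CN}_F,\qquad|\chi v_j|\le n^{o(1)}.\tag{10}$$

*Proof.* W.h.p. both $Z^\top Z/n-I$ and $\Xi=dB^{-1}-I$ have operator norm at most $n^{-c}$. The identity

$$Z^\top A^{-1}=(I+\lambda Z^\top B^{-1}Z)^{-1}Z^\top B^{-1}$$

then gives $F(y)=\frac kn(I+E)Z^\top(y+\Xi y)$ with $\|E\|\le Cn^{-c}$.

The matrix $\Xi$ is independent of $(Z,y)$, and its law is invariant under orthogonal conjugation. Hence $\Xi y=a_1y+a_2|y|e$, where $|a_1|,|a_2|\le\|\Xi\|$ and $e$ is a uniform unit vector orthogonal to $y$. Each column of $Z$ has norm at most $2\sqrt n$. A union bound gives $|Z^\top e|\le C\sqrt{s\ln n}$ for all our vectors $y$. This proves (8).

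For (9), we have $|G^\top A^{-1}y|\asymp\sqrt d\,|A^{-1}y|$. The upper bound follows from $A\succeq(d/2)I$. The lower bound follows from

$$|y|\,|A^{-1}y|\ge y^\top A^{-1}y\ge y^\top(\lambda ZZ^\top+2dI)^{-1}y\ge|y^\perp|^2/(2d).$$

For (10), condition on directions satisfying (2). Then $n_j$ is binomial with mean $nP_j/k$, and Bernstein's inequality gives the first bound because $t<1$. Next, $\frac knZ^\top Y_j$ is an average of $n$ i.i.d. vectors with mean $\chi v_j$. Truncate the Gaussian coordinates at $\ln n$, which has a superpolynomially small effect. Each coordinate of a summand is then bounded by $k\ln n$ and has variance at most $k(T+1)\ln^2n$. Bernstein's inequality bounds all coordinate deviations by $n^{o(1)}\sqrt{k/n}$. The last bound follows from (2), (4) and $\sqrt s\,\beta\le\sqrt{\ln k}$. ∎

## E Misclassification events: proofs of Lemmas 1–4

### E.1 Proof of Lemma 1

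If $t<\tau$, Lemma 11 gives $|F(Y_j)-\chi v_j|+|U(Y_j)|\le n^{-c}$ for all $j$. The test point is an independent Gaussian vector, so w.h.p.

$$\tilde S_j=\chi|z|\,\langle v_j,u\rangle+O(n^{-c/2})\quad\text{for all }j.$$

Since $\sum_jv_j=0$, the same holds after centering. Divide by $\chi|z|$, which w.h.p. is at least $s/\ln n\ge1/(\beta^2\ln n)$. This gives the first claim.

By (2) and (4), $\max_j|\langle v_j,u\rangle|\le CT\beta^2$ w.h.p. The second claim now follows from the first bound in (10). ∎

### E.2 Proof of Lemma 2

**Above the threshold.** Suppose $s\ge s_*+C_0\ln\ln k$, and put $\eta=T^2(\sqrt{\mathcal I}+1/k)$. We first check that

$$\eta\le T^{-6}\sin^2\theta.\tag{11}$$

Recall that $\sin^2\theta\ge k^{-2/\nu}$. If $s\ge K\sqrt{\ln k}$ for a large absolute constant $K$, the first bound of Lemma 8 gives (11). If $s<K\sqrt{\ln k}$, the second bound and (1) give (11), provided $C_0$ is a large enough absolute constant.

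Call class $j$ *good* if $|v_j-\kappa\mu_j|\le\eta\beta$ and $|P_j-1|\le\eta$, and *bad* otherwise. By Lemmas 5 and 9, a given class is bad with probability at most $CT^{-4}$. The following events hold w.h.p.:

- The true class is good, by (3).
- $\max_jP_j\le1+\eta$, by Lemma 9 and (2).
- Every good $j$ has $|\langle v_j-\kappa\mu_j,u\rangle|\le C_1\eta\beta^2$, by (4) and the independence of $u$.
- Every bad $j$ has $\langle b_j,u\rangle<\cos^2\theta$. By Lemma 7(3), this fails with probability at most $CT^{-2}$.

On these events, bad classes satisfy $\langle v_j,u\rangle<(1+\eta)\cos^2\theta$. By Lemma 7(1) and 7(2), w.h.p. $\kappa\langle\mu_\alpha,u\rangle$ exceeds both $\cos^2\theta$ and every other $\kappa\langle\mu_j,u\rangle$ by at least

$$\frac{\Delta\cos\theta}{T^3}\ge\frac{\sin^2\theta}{2sT^3}\ge\frac{\beta^2\sin^2\theta}{2T^{7/2}}.$$

All the error terms are $O(\eta\beta^2)$, which is of smaller order by (11). So $\alpha$ wins by at least $\beta^2T^{-4}\sin^2\theta$. This is $\beta^2k^{-o(1)}$ because $s\to\infty$.

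Good classes also satisfy $|b_j-\kappa\mu_j|\le C\eta\beta$, by (4). The same argument therefore applies to the $b_j$.

**The vectors $b_j$ for smaller $s$.** Since $s_*<4\sqrt{\ln k}$, it remains to treat $s\to\infty$ with $s\le5\sqrt{\ln k}$. Take $T=s$, so that $\Delta/T^3\asymp\theta^2/s^4$. Let $e_j=v_j-P_j\mu_j$, and define

$$\Phi_j(w)=\Big(1,\ \frac{w-\mu_j}\theta,\ \frac{|w-\mu_j|^2}{\theta^2}\Big),\qquad\Gamma_j=k\int_{V_j}\Phi_j\,d\sigma=\Big(P_j,\ \frac{e_j}\theta,\ -\frac{2\langle e_j,\mu_j\rangle}{\theta^2}\Big).$$

On $D(\mu_j)$ we have $|\Phi_j|\le2$. To bound the integral outside this cap, let $\phi=\angle(u,\mu_\alpha)$. Lemma 6 gives $(\phi/\theta)^2\le Ck\Omega(\phi)/T$ for $\phi>\theta$. Also $P(k\Omega(\phi)>y)\le e^{-y}$. Hence

$$\mathbb E\,k\int_{V_j\setminus D(\mu_j)}|\Phi_j|\,d\sigma\le2\,\mathbb E\big[(\phi/\theta)^2;\ \phi>\theta\big]\le Ce^{-s}.$$

Lemmas 8 and 9 now give $\mathbb E|\Gamma_j-\mathbb E[\Gamma_j\mid\mu_j]|\le\zeta^2$ for some $\zeta=e^{-cs}$. Decreasing $c$, we may assume $\theta\le\zeta$.

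Now call $j$ good if this deviation is at most $\zeta$, which fails with probability at most $\zeta$. We have $\mathbb E[e_j\mid\mu_j]=-(1-\kappa)\mu_j$, and $1-\kappa\le\theta^2/2$ by Lemma 7(2). Good classes therefore satisfy

$$|P_j-1|\le\zeta,\qquad|e_j|\le2\zeta\theta,\qquad|\langle e_j,\mu_j\rangle+1-\kappa|\le\zeta\theta^2.$$

With $\rho_j=|u-\mu_j|$, it follows that

$$\langle b_j,u\rangle=\langle\mu_j,u\rangle+\frac{\langle e_j,\mu_j\rangle+\langle e_j,u-\mu_j\rangle}{P_j}=\kappa-\frac{\rho_j^2}2+O\big(\zeta(\theta^2+\rho_j^2)\big).$$

By (3) and Lemma 7(1), w.h.p. $\alpha$ is good and beats every other good class by $\Delta/(2T^3)$. Its score is at least

$$2\cos\theta-1+\frac{\Delta}{2T^3}\ge\cos^2\theta+\frac{\Delta}{3T^3},$$

because $(1-\cos\theta)^2\le\theta^4=o(\Delta/T^3)$. By Lemma 7(3), some bad class reaches $\cos^2\theta$ with probability at most $2e\zeta s^2\to0$. Finally, $\Delta/T^3=k^{-o(1)}$. ∎

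### E.3 Proof of Lemma 3

Call class $j$ *visible* if some $w\in D(\mu_j)$ satisfies

$$\langle v_j,w\rangle\ge\max_i\langle v_i,w\rangle-k^{-\epsilon}.$$

W.h.p. $u\in D(\mu_\alpha)$. By (3), it suffices to show that the fraction $\Pi$ of visible classes tends to zero in probability.

Work on the event (2), and let $R=\ln k$. Suppose $j$ is visible at $w$ and $\angle(\mu_i,\mu_j)\le2R\theta$. Then

$$\langle v_j,w\rangle\le\bar P_j+e^{-T/2},\qquad\langle v_i,w\rangle\ge\bar P_i\cos((2R+2)\theta)-e^{-T/2}.$$

Since $\bar P_i\le T$, we obtain

$$\bar P_i-\bar P_j\le\eta:=3T^2\theta^2+2k^{-\epsilon}.$$

Thus any two visible classes within angle $2R\theta$ are *tied*, meaning that $|\bar P_i-\bar P_j|\le\eta$. By Lemma 6 and (1), $\eta\le T^{-1}(16/27)^{\nu/4}$ if $C_0$ is a large enough absolute constant. Since $s^2=o(T)$, Lemma 10 applies.

Let $N(w)$ count the visible classes within angle $R\theta$ of $w$, and let $M=k\Omega(R\theta)\ge T$. Then $\int N\,d\sigma=\Pi M$, so

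$$\Pi^2M^2\le\int N^2\,d\sigma\le M+\int\#\{\text{ordered tied pairs within angle }R\theta\text{ of }w\}\,d\sigma(w).$$

Split the pairs according to whether their angle exceeds $4\theta$. By Lemmas 6 and 10, the last integral has expectation at most

$$M^2\Big(\frac{\Omega(4\theta)}{\Omega(R\theta)}+o(1)\Big)=o(M^2).$$

Hence $\Pi\to0$ in probability. ∎

### E.4 Proof of Lemma 4

Now $\mathsf{CN}\ge n^c$. Write $W_j=(F(Y_j),U(Y_j))$. We claim that w.h.p., for all $j$,

$$|W_j|\le C\,\mathsf{CN}\sqrt{P_j+1},\qquad|\langle F(Y_j),\mu_j\rangle|\le n^{-c}\,\mathsf{CN},\tag{12}$$

and that

$$|W_i-W_j|\ge c\,\mathsf{CN}\quad\text{whenever }i\ne j\text{ and }P_i,P_j\ge1/2.\tag{13}$$

For $y=Y_i-Y_j$ as in (13), the bounds (10) give $|y|^2\ge n/(2k)$ and

$$|y-y^\perp|^2\le\frac{2|Z^\top y|^2}n\le n^{o(1)}\,\frac nk\Big(\frac1k+\frac sn\Big)=o(|y|^2).$$

So (9) yields $|U(y)|\ge c\,\mathsf{CN}_U$. It also yields $|U(Y_j)|\le C\,\mathsf{CN}_U\sqrt{P_j+1}$.

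If $t\le1-r$, then $|F(Y_j)|\le n^{o(1)}$ and $\mathsf{CN}=\mathsf{CN}_U$, so (12) and (13) follow.

If $t>1-r$, each vector $y$ in Lemma 11 has at most $sn^{-c}$ nonzero entries. A union bound over row subsets of $Z$ of that size gives $|Z^\top y|\asymp\sqrt s\,|y|$. By (8), $|F(y)|\asymp\mathsf{CN}_F\sqrt{k/n}\,|y|$. Also,

$$\frac kn|\langle Z^\top Y_j,\mu_j\rangle|\le\frac{kn_j}n\max_l|\langle z_l,\mu_j\rangle|\le n^{o(1)}.$$

Together with (8), these bounds give (12) and (13) in this case too.

**Some score is large.** Fix a large $K$. By Lemma 5, the cells with $P_j>K$ have expected total measure at most $2/K$. The cells with $P_j<1/2$ have total measure at most $1/2$. So with probability at least $1-8/K$, at least $k/(4K)$ classes have $P_j\in[1/2,K]$. On this event, (12), (13) and the bounds on Gaussian maxima show that w.h.p.

$$\max_j\tilde S_j\ge c_1\,\mathsf{CN}\sqrt{\ln k}$$

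for a constant $c_1>0$.

**The true score is smaller.** With probability at least $1-3/K-o(1)$, the index $j=\alpha$ satisfies

$$P_j\le K,\qquad|z|^2\le Ks,\qquad u\in D(\mu_j),\qquad|\langle z,\mu_j\rangle|\le\ln n.\tag{14}$$

Fix $j$. Condition on the directions, the training data, $|z|$ and $\langle z,\mu_j\rangle$, and suppose (12) and (14) hold. The component of $z$ along $\mu_j$ contributes $o(\mathsf{CN})$ to $\tilde S_j$. The rest of $z$ is uniform on a sphere of radius at most $\sqrt{Ks}$ in dimension $\nu$, and $g$ is Gaussian. The rest of $\tilde S_j$ is therefore centered and sub-Gaussian with variance proxy $CK^2\mathsf{CN}^2$.

Since $P(u\in D(\mu_j))=T/k$, the probability that some $j$ satisfies both (14) and $\tilde S_j\ge c_1\mathsf{CN}\sqrt{\ln k}$ is at most $Tk^{-c/K^2}+o(1)=o(1)$.

Thus $\alpha$ attains the largest score with probability at most $11/K+o(1)$. Let $K\to\infty$. ∎

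## F Proof of Corollary 3

Let $\ell_i$ be the label of training point $i$. The SVM minimizes $\frac12\sum_j|f_j|^2$ subject to $\langle f_{\ell_i}-f_j,x_i^w\rangle\ge1$ for all $i$ and all $j\ne\ell_i$. We verify the sign condition of Wang et al. (2021).

The hypotheses $q+r>(3+t)/2$ and $t<\tau$ imply $p-1>1+2t$. Hence w.h.p.

$$\|A/d-I\|\le C\big(\psi+\sqrt{n/d}\big)\le n^{-(1+t)/2-c}.$$

By (2) and (10), the centered labels $y_j=Y_j-\mathbf 1/k$ satisfy $|y_j|\le n^{(1-t)/2+o(1)}$. Therefore $\|dA^{-1}y_j-y_j\|_\infty<1/k$ for all $j$.

It follows that $\gamma_{ij}=(A^{-1}y_j)_i$ is negative whenever $j\ne\ell_i$. Also $\sum_j\gamma_{ij}=0$, since $\sum_jy_j=0$. The MNI solution $\hat f_j=\sum_i\gamma_{ij}x_i^w$ meets every SVM constraint with equality. It thus satisfies the KKT conditions with multipliers $-\gamma_{ij}>0$ for $j\ne\ell_i$. So the SVM equals MNI w.h.p., and Theorem 1 applies. ∎
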